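# Flat Spacing Ratios of Uncorrelated Levels from a Single Linear Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sá, Ribeiro, and Prosen that uncorrelated levels have a flat distribution of complex spacing ratios. Pulling the nearest neighbor towards the reference level rescales the ratio, preserves the order of the neighbors, and multiplies volumes by a constant. For independent levels, uniform in a ball centered at the reference level, this determines the ratio of any two neighbor spacings, in any dimension and exactly at finite size. Isotropy, assumed in the original derivation, follows by rotating instead of pulling. We add two complements. First, the same laws hold at a typical level as $N\to\infty$ for $N$ independent levels with any common density. Second, for the Ginibre Unitary Ensemble, we start from a known finite-size formula and prove that the spectrum-averaged ratio distribution has a large-$N$ limit with cubic repulsion and suppressed small angles.

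## I. Introduction

Regular and chaotic dissipative systems are expected to differ in the local statistics of their complex spectra. The former should resemble independent points, and the latter the eigenvalues of a Ginibre matrix [1]. Ratios of spacings [2] allow such a comparison without unfolding. Sá, Ribeiro, and Prosen [3] introduced a complex ratio that also records the angle between two neighbors. Their central analytical result is that this ratio is uniform in the unit disk for uncorrelated levels. It is a special case of their law for the $m$th and $k$th neighbors in $d$ dimensions.

Several derivations are available. Appendix A of Ref. [3] assumes isotropy, computes a hole probability, unfolds, takes a large-size limit, and integrates the joint density of $k$ spacings. The radial law is also known in intrinsic-dimension estimation [4,5]. There one first shows that the shells between successive neighbors have independent exponential volumes, and then transforms these variables. The mapping and marking theorems for Poisson processes [6] give a similar route that includes the angles.

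The shortest route we know, and the closest to ours, is to condition on the distance to the $k$th neighbor. The closer points are then independent and uniform in a ball (see, e.g., Ref. [7]). This conditional statement already contains the result, however, and its proof requires disintegrating the joint law along events of probability zero.

In this paper, we obtain the whole law from the fact that a linear map multiplies volumes by the modulus of its determinant. The proof uses no spacing distribution, disintegration, or limit, and it evaluates no integral. The law itself is not new, and its radial part is closely related to Malmquist's theorem on ratios of uniform order statistics [8]. Our contribution is the argument.

Reference [3] contrasts the flat law with the repulsion and anisotropy of large matrices from the Ginibre Unitary Ensemble (GinUE). That comparison rests on numerics and on dropping terms with a prefactor $1/N$. Dusa and Wettig [9] reduced the resulting approximation to a pentadiagonal determinant. Akemann *et al.* [10] pointed out that the approximation is uncontrolled, but becomes exact if the reference eigenvalue is conditioned to lie at the origin. Kawabata [11] wrote this conditioned distribution as a sum of squares. Its large-$N$ agreement with the unconditioned bulk statistics is stated as an expectation in Refs. [10,11]. We prove this agreement, so that both sides of the comparison are established.

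Section II defines the ratio and gives the entire proof of flatness in the plane. Section III states the general results, and Sec. IV discusses their scope. The remaining proofs are in Appendix A, for uncorrelated levels, and Appendix B, for random matrices.

## II. Overview and main results

Consider $N\ge3$ complex levels. If a reference level $\lambda$ has nearest neighbor (NN) $\lambda^{\rm NN}$ and next-to-nearest neighbor (NNN) $\lambda^{\rm NNN}$, its complex spacing ratio is

$$
z=re^{i\theta}=\frac{\lambda^{\rm NN}-\lambda}{\lambda^{\rm NNN}-\lambda}. \tag{1}
$$

Ties have probability zero in all the models below, so $|z|<1$.

In the uncorrelated model of Ref. [3], the reference level sits at the origin. The other levels $x_1,\dots,x_{N-1}$ are independent and uniform in a disk centered there. Since $z$ does not depend on the labels, we may call the NN $x_1$ and the NNN $x_2$. The configuration is then uniform in the region where $|x_1|<|x_2|<|x_j|$ for all $j\ge3$.

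Now multiply $x_1$ by a complex number $w$ with $0<|w|\le1$, and leave the other levels in place. The point $x_1$ remains the NN, $z$ becomes $wz$, and volumes are multiplied by $|w|^2$. For any Borel subset $A$ of the open unit disk, this map takes the event $\{z\in A\}$ onto $\{z\in wA\}$. Hence

$$
\Pr(z\in wA)=|w|^2\Pr(z\in A). \tag{2}
$$

Taking $|w|=1$ shows that $z$ is isotropic. Taking $A$ to be the whole disk gives $\Pr(|z|<r)=r^2$. Therefore, for every $N\ge3$,

$$
\varrho_{\rm Poi}(z)=\frac1\pi\,\Theta(1-|z|), \tag{3}
$$

where $\Theta$ is the step function. This completes the proof for complex spectra. The law for higher neighbors follows by moving $k-1$ points instead of one.

For random matrices, moving the NN changes the weight of the configuration, and Eq. (2) fails. We show that the large-$N$ GinUE density is instead $|z|^2|1-z|^2$ times a continuous, strictly positive function. Its two zeros correspond to the NN meeting the reference level and the NN meeting the NNN.

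## III. Analytical results: exact distribution functions

We begin with uncorrelated levels in $\mathbb R^d$. Let $y_1,y_2,\dots$ be the displacements from the reference level to the other levels, ordered by increasing length. For $m<k$, let $z_{mk}$ be the vector $y_m/|y_k|$, expressed in any orthonormal frame that depends measurably on $y_k$. For $d=1,2,4$, this includes the real, complex, and quaternionic quotients $y_my_k^{-1}$.

**Theorem 1.** *Let $d\ge1$ and $1\le m<k\le N-1$. Place the reference level at the origin, and let the other $N-1$ levels be independent and uniform in the centered ball $B_R$ of radius $R$. Then $z_{mk}$ is isotropic, and its modulus has density*

$$
\varrho_{mk}(r)=\binom{k-1}{m}\,d\,m\,r^{dm-1}(1-r^d)^{k-m-1},\qquad 0<r<1. \tag{4}
$$

*In particular, $\varrho_{12}(r)=d\,r^{d-1}$, so $z_{12}$ is uniform in the unit ball. The same laws hold for the neighbors of the origin in a homogeneous Poisson process.*

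Equation (4) is the most general ratio law for uncorrelated levels in Ref. [3], where it is derived for $N,R\to\infty$. It also covers a nonuniform level density, with no unfolding.

**Corollary.** *Let $N$ levels be independent with a common probability density $f$ on $\mathbb R^d$, and choose the reference level uniformly among them. For fixed $f$, $m$, and $k$, the law of $z_{mk}$ converges in total variation to that of Theorem 1 as $N\to\infty$.*

We next consider the GinUE. Its joint eigenvalue density is [12]

$$
P^{(N)}(\lambda_1,\dots,\lambda_N)=\frac{|\Delta(\lambda)|^2\,e^{-\sum_j|\lambda_j|^2}}{\pi^N\prod_{l=1}^N l!}, \tag{5}
$$

where $\Delta$ is the Vandermonde determinant. For integers $l\ge1$ and $1\le p<q$, define

$$
Q_l(t)=\int_t^\infty\frac{s^le^{-s}}{l!}\,ds=e^{-t}\sum_{j=0}^l\frac{t^j}{j!},
$$

$$
c_{pq}(r)=\int_0^\infty\frac{t^{p+q+1}}{p!\,q!}\,e^{-(1+r^2)t}\prod_{\substack{l\ge1\\ l\ne p,q}}Q_l(t)\,dt. \tag{6}
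$$

**Theorem 2.** *As $N\to\infty$, the density of $z$ at a uniformly chosen GinUE eigenvalue converges in $L^1$ to*

$$
\varrho_{\rm GinUE}(z)=\frac1\pi\sum_{1\le p<q}c_{pq}(|z|)\,|z^p-z^q|^2,\qquad |z|\le1. \tag{7}
$$

*The limit has the following properties.*

*(i) It equals $|z|^2|1-z|^2h(z)$, with $h$ continuous and strictly positive on the closed unit disk. In particular, its radial marginal is asymptotic to $2\pi h(0)\,r^3$ as $r\to0$.*

*(ii) On each circle $|z|=r\in(0,1]$, it has its unique minimum at $\theta=0$. Moreover, $\langle\cos n\theta\rangle<0$ for every integer $n\ge1$.*

The finite-$N$, origin-conditioned version of Eq. (7) is Eq. (40) of Ref. [11]. We rederive it by essentially the same calculation and claim no simplification of that step. What we add is the passage to a typical eigenvalue and the control of the infinite series.

## IV. Conclusions and outlook

Flatness expresses the covariance (2) of the ratio under rotations and contractions of the nearest neighbor. The same operations give the full law (4) at finite size, so the large-size limit and the unfolding in the original derivation can both be omitted. Theorem 2 supplies the contrasting behavior of large GinUE matrices. It also shows that the origin-conditioned moments evaluated in Refs. [9,11] have the same limits as the spectrum-averaged ones.

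Reference [3] also proposes small-matrix surmises, approximates the large-$N$ Hermitian distributions, and studies physical models numerically. We make no claim about the accuracy of those approximations or about those models. A natural next step is to prove the $N^{-1/2}$ convergence rate observed for the GinUE in Ref. [9], which our argument does not provide.

## APPENDIX A: UNCORRELATED LEVELS

### 1. Proof of Theorem 1

Let

$$
C=\{x\in B_R^{\,N-1}:\ |x_i|<|x_k|\text{ for } i<k,\quad |x_j|>|x_k|\text{ for } j>k\}. \tag{A1}
$$

The distinct relabeled copies of $C$ tile $B_R^{\,N-1}$ up to a null set. The $y_j$ do not depend on the labels, so we may draw $x$ uniformly from $C$. Then $y_k=x_k$, and $y_1,\dots,y_{k-1}$ are $x_1,\dots,x_{k-1}$ in some order.

*Rotation.—* Apply one orthogonal matrix $O$ to $x_1,\dots,x_{k-1}$. This preserves $C$ and preserves volume, so $(Oy_m,y_k)$ has the same law as $(y_m,y_k)$. Since $O$ is arbitrary, the direction of $y_m$ is uniform and independent of $(|y_m|,y_k)$. Thus $z_{mk}$ is isotropic.

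*Contraction.—* Multiply each $x_i$ with $i<k$ by a number $w_i\in(0,1]$. This linear map has determinant $\prod_i w_i^d$. It takes $C$ onto the subset of $C$ where $|x_i|<w_i|x_k|$ for all $i<k$. Hence

$$
\Pr\left(\frac{|x_i|}{|x_k|}<w_i\ \text{ for all } i<k\right)=\prod_{i<k}w_i^d. \tag{A2}
$$

In other words, the $k-1$ numbers $(|x_i|/|x_k|)^d$ are independent and uniform on $(0,1)$.

The $m$th smallest of these numbers is $|z_{mk}|^d$. Choosing which number lies at $u$, and which $m-1$ of the others lie below it, gives the density

$$
(k-1)\binom{k-2}{m-1}u^{m-1}(1-u)^{k-m-1}=m\binom{k-1}{m}u^{m-1}(1-u)^{k-m-1}.
$$

Substituting $u=r^d$ yields Eq. (4).

For a homogeneous Poisson process, the points in $B_R$ are independent and uniform given their number. The result above applies whenever this number is at least $k$, an event whose probability tends to one as $R\to\infty$. ∎

### 2. Proof of the Corollary

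Fix the position $a$ of the reference level. The other $N-1$ levels remain independent with density $f$. By Lebesgue's differentiation theorem, for $f$-almost every $a$ we have $f(a)>0$, and the average of $|f-f(a)|$ over balls shrinking to $a$ tends to zero. Fix such an $a$.

Let $g$ be the uniform density on the ball of volume $1/f(a)$ centered at $a$. Let $b$ be the concentric ball of volume $L/N$, with $L$ fixed. For large $N$, we have $g=f(a)$ on $b$. Coupling the points one at a time, we can make samples of size $N-1$ from $f$ and from $g$ coincide inside $b$, except with probability at most

$$
N\int_b|f-f(a)|\longrightarrow0 .
$$

The number of points of the $g$-sample in $b$ is binomial, with mean tending to $Lf(a)$. The probability that it is less than $k$ therefore vanishes when $N\to\infty$ and then $L\to\infty$.

Outside these two exceptional events, the samples give the same $z_{mk}$. Theorem 1 applies to the $g$-sample, which proves convergence in total variation at fixed $a$. Bounded convergence allows us to average over $a$. ∎

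## APPENDIX B: GINIBRE UNITARY ENSEMBLE

We prove Theorem 2. Besides Eq. (5), we use one classical formula of Ginibre [12]. The $n$-point correlation function, which is $N!/(N-n)!$ times the $n$-point marginal of $P^{(N)}$, equals

$$
\mathcal R_n^{(N)}(x_1,\dots,x_n)=\det[K_N(x_i,x_j)]_{i,j=1}^n,\qquad
K_N(x,y)=\frac{e^{-(|x|^2+|y|^2)/2}}{\pi}\sum_{l=0}^{N-1}\frac{(x\bar y)^l}{l!}. \tag{B1}
$$

The determinant vanishes for $n>N$.

Throughout, $|u|<|v|$ and $t=|v|^2$. The expected density of levels at $a$ whose NN is at $a+u$ and whose NNN is at $a+v$ is

$$
J_N(a;u,v)=\frac{N!}{(N-3)!}\int_{|x_j|>|v|}P^{(N)}(a,a+u,a+v,a+x_4,\dots,a+x_N)\prod_{j=4}^Nd^2x_j. \tag{B2}
$$

Every level has exactly one NN and one NNN, so $J_N$ has total integral $N$.

### 1. Reference level at the origin

This step follows Ref. [11]. Expand the Vandermonde determinant as

$$
\Delta(0,u,v,x_4,\dots,x_N)=\sum_{1\le p<q<N}(u^pv^q-u^qv^p)\sum\pm\,x_4^{l_4}\cdots x_N^{l_N}.
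$$

The inner sum runs over the $(N-3)!$ orderings of $\{1,\dots,N-1\}\setminus\{p,q\}$. All these monomials in the $x_j$ are distinct, so integration over the phases removes every cross term in Eq. (B2). Since

$$
\int_{|x|^2>t}|x|^{2l}e^{-|x|^2}d^2x=\pi\,l!\,Q_l(t),
$$

we obtain

$$
J_N(0;u,v)=\frac{e^{-|u|^2-t}}{\pi^3}\sum_{1\le p<q<N}\frac{|u^pv^q-u^qv^p|^2}{p!\,q!}\prod_{\substack{1\le l<N\\ l\ne p,q}}Q_l(t). \tag{B3}
$$

The summands are bounded by $4t^{p+q}/(p!\,q!)$, which is summable. Hence $J_N(0;u,v)$ converges to the same expression with $N=\infty$, which we call $J(u,v)$.

We next check that no mass is lost in this limit. Integrating over the phases of $u$ and $v$, and writing $s=|u|^2$, gives

$$
\pi\int_{|u|<|v|}J\,d^2u\,d^2v=\sum_{\substack{p,q\ge1\\ p\ne q}}\int_{0<s<t}\frac{s^pe^{-s}}{p!}\,\frac{t^qe^{-t}}{q!}\prod_{l\ne p,q}Q_l(t)\,ds\,dt. \tag{B4}
$$

As in Kostlan's description of the Ginibre moduli [13], introduce independent variables $\gamma_1,\gamma_2,\dots$ with $\Pr(\gamma_l>t)=Q_l(t)$. The $(p,q)$ term of Eq. (B4) is the probability that $\gamma_p$ is the smallest and $\gamma_q$ the second smallest. Moreover,

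$$
\sum_{l\ge1}[1-Q_l(t)]=\int_0^t(1-e^{-s})\,ds\le t. \tag{B5}
$$

Almost surely, only finitely many $\gamma_l$ lie below any bound, so the two smallest exist. The sum in Eq. (B4) therefore equals one.

### 2. Typical reference level

In Eq. (B2), write the indicator of $|x_j|>|v|$ as one minus the indicator of $|x_j|\le|v|$, and expand the product. This gives

$$
J_N(a;u,v)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{|x_j|\le|v|}\mathcal R^{(N)}_{n+3}(a,a+u,a+v,a+x_1,\dots,a+x_n)\prod_{j=1}^nd^2x_j. \tag{B6}
$$

The matrix in Eq. (B1) is positive semidefinite, with diagonal entries at most $1/\pi$. By Hadamard's inequality, the integrand is at most $\pi^{-n-3}$. The $n$th term is thus bounded in modulus by $\pi^{-3}t^n/n!$, uniformly in $N$ and $a$.

Put $a=\sqrt N\zeta$, with $|\zeta|<1$ fixed. The Cauchy–Schwarz inequality gives

$$
\pi\,|(K_\infty-K_N)(a+x,a+y)|\le\sqrt{T_N(x)\,T_N(y)},
$$

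where $T_N(x)$ is the probability that a Poisson variable of mean $|a+x|^2$ is at least $N$. For fixed $x$, this mean is $N|\zeta|^2+O(\sqrt N)$, so $T_N(x)\to0$ by Chebyshev's inequality. Furthermore,

$$
K_\infty(a+x,a+y)=e^{i\,{\rm Im}(x\bar a)}\,K_\infty(x,y)\,e^{-i\,{\rm Im}(y\bar a)},
$$

and these phases cancel in determinants.

Each integrand in Eq. (B6) therefore has a limit independent of $\zeta$. By dominated convergence, so does the sum. The case $\zeta=0$ identifies this limit:

$$
F_N(\zeta,u,v):=J_N(\sqrt N\zeta;u,v)\longrightarrow J(u,v),\qquad|\zeta|<1. \tag{B7}
$$

The function $F_N$ is the probability density of $(\zeta,u,v)$ at a uniformly chosen level. The function $F=\Theta(1-|\zeta|)\,J(u,v)$ is also a probability density, by Eq. (B4). Hence

$$
\int|F_N-F|=2\int(F-F_N)_+\longrightarrow0
$$

by dominated convergence (Scheffé's argument). In particular, the edge of the spectrum needs no separate estimate.

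It follows that the density of $z=u/v$ converges in $L^1$ to $\pi\int|v|^2J(zv,v)\,d^2v$. Inserting the expression for $J$ gives Eq. (7).

### 3. Level repulsion and angular dependence

Since $z^p-z^q=z(1-z)(z^{p-1}+\dots+z^{q-2})$, Eq. (7) has the form stated in (i), with

$$
h(z)=\frac1\pi\sum_{1\le p<q}c_{pq}(|z|)\,|z^{p-1}+\dots+z^{q-2}|^2. \tag{B8}
$$

On the closed unit disk, each summand is continuous and at most $q^2c_{pq}(0)$.

The product in Eq. (6) contains at least two of $Q_1,\dots,Q_4$, and each of these is at most $e^{-t}(1+t)^4$. The other factors are at most one. Using $\sum_{p,q\ge0}q^2t^{p+q}/(p!\,q!)=t(1+t)e^{2t}$, we find

$$
\sum_{p<q}q^2c_{pq}(0)\le\int_0^\infty t^2(1+t)^9e^{-t}\,dt<\infty .
$$

The series (B8) thus converges uniformly, and $h$ is continuous. The infinite products are strictly positive by Eq. (B5), so $h\ge c_{12}(1)/\pi>0$. This proves (i).

Finally,

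$$
|z^p-z^q|^2=r^{2p}+r^{2q}-2r^{p+q}\cos[(q-p)\theta].
$$

At fixed $r>0$, every term of Eq. (7) is smallest at $\theta=0$, and the term $(p,q)=(1,2)$ is smallest only there. Termwise integration gives

$$
\langle\cos n\theta\rangle=-2\sum_{p\ge1}\int_0^1r^{2p+n+1}\,c_{p,p+n}(r)\,dr<0,\qquad n\ge1.
$$

This proves (ii). ∎
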